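\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\np}{\ensuremath{\mathrm{NP}}}
\newcommand{\ppoly}{\ensuremath{\mathrm{P/poly}}}
\newcommand{\thetatwo}{\ensuremath{\Theta_2^p}}
\newcommand{\vc}{\mathrm{vc}}
\newcommand{\marg}{\mathrm{marg}}
\newcommand{\srep}{s_{\mathrm{rep}}}

\title{The Complexity of Voter Replacement and Other Votewise Condorcet Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distance between preference orders, together with a norm that aggregates it over the voters, defines a voting rule: elect the Condorcet winners of the nearest elections that have one. The Hamming distance between profiles gives the voter replacement rule. Elkind, Faliszewski and Slinko proved that its winner problem is $\np$-hard and conjectured that it is $\thetatwo$-complete. We prove this conjecture. The same reduction gives $\thetatwo$-hardness for every symmetric, strictly monotone norm and every neutral distance with a ``climbing'' property, which the Kendall, Spearman, Cayley and Ulam distances all have. For voter replacement we also show that it is $\thetatwo$-hard to find a candidate whose score is within an additive $s^{1/2-\varepsilon}$ of the winning score $s$, whereas a randomized polynomial-time algorithm achieves $O(\sqrt{s\log m}+\log m)$ for $m$ candidates. Finally, without the climbing property, we prove $\np$-hardness under nonuniform reductions for every $\ell_r$ norm with $r<\infty$ and every neutral distance whose positive values lie within a polynomial factor of each other.
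\end{abstract}

\section{Introduction}\label{sec:intro}

When an election has no Condorcet winner, one may ask which candidate comes closest to being one. The answer depends on how closeness is measured. Dodgson's rule counts swaps of adjacent candidates, Young's rule counts deleted voters, and the \emph{voter replacement rule} counts ballots that have to be rewritten. The first and the third of these measures are \emph{votewise}: each old ballot is compared with the new one by a distance between orders, and the results are combined by a norm. The theory of such rules has been developed by \citet{efs15} and \citet{hw16}.

Rules of this kind tend to be difficult to evaluate. \citet{btt89} proved $\np$-hardness for Dodgson's rule. The winner problems for the rules of Dodgson, Young and Kemeny were later shown to be complete for $\thetatwo$, the class of problems solvable with parallel access to $\np$ \citep{hhr97,rsv03,hsv05}. Voter replacement is tractable for a fixed number of candidates \citep{fhh09}. \citet{efs10} proved it $\np$-hard in general and conjectured that it, too, is $\thetatwo$-complete. More recently, \citet{hmsv26} showed that it is $\np$-hard to compute how many replacements are needed to create a Condorcet winner. We know of no earlier proof of the conjecture, and of no earlier lower bound that treats a general class of distances to the Condorcet consensus.

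Our first goal is to settle the conjecture in a way that does not depend on the particular distance. Theorem~\ref{thm:main} gives one reduction that proves $\thetatwo$-hardness for all symmetric, strictly monotone norms and all neutral distances with the climbing property of Definition~\ref{def:climb}. Voter replacement and Dodgson's rule are two special cases. The reduction also shows that the best additive error with which replacement winners can be approximated has exponent $1/2$ in the winning score, when factors logarithmic in the number of candidates are ignored (Theorem~\ref{thm:approx}).

Our second goal is to see whether some less familiar distance could avoid intractability. Theorem~\ref{thm:general} shows that, unless $\np\subseteq\ppoly$, no neutral distance of polynomial spread does so for any $\ell_r$ norm with $r<\infty$. This covers all neutral distances with polynomially bounded integer values.

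Section~\ref{sec:prelim} fixes the model, Section~\ref{sec:main} contains the results and their proofs, and Section~\ref{sec:concl} lists open questions. The appendix recalls the complexity notions that we use.

\section{Preliminaries}\label{sec:prelim}

An \emph{election} consists of $m\ge2$ candidates and a profile $(o_1,\dots,o_n)$ of strict total orders over them, called \emph{votes}. Positions in a vote are numbered $1,\dots,m$ from the top, and $[t]$ stands for $\{1,\dots,t\}$. We write $\marg(x,y)$ for the number of votes that rank $x$ above $y$ minus the number that rank $y$ above $x$. Candidate $c$ is the \emph{Condorcet winner} if $\marg(x,c)<0$ for all $x\ne c$.

When a vote is changed, $c$ \emph{overtakes} $x$ if $c$ is below $x$ before the change and above $x$ after it. The \emph{net gain} of $c$ over $x$ is the number of votes in which $c$ overtakes $x$ minus the number in which $x$ overtakes $c$. The changes lower $\marg(x,c)$ by twice this net gain.

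A \emph{distance} $d$ specifies a finite-valued metric on the orders over each candidate set. It is \emph{neutral} if it is invariant under renaming the candidates. To \emph{apply} a permutation $\sigma$ of $[m]$ to a vote is to move the candidate in position $i$ to position $\sigma(i)$, for each $i$. For neutral $d$, the distance between the old and the new vote depends only on $\sigma$. We call it the \emph{length} $|\sigma|$. The metric axioms give $|\sigma^{-1}|=|\sigma|$ and $|\sigma\pi|\le|\sigma|+|\pi|$. We say that $d$ has \emph{polynomial spread} if there is a positive integer $\Gamma$ such that $|\sigma|\le m^\Gamma|\pi|$ for all $m$ and all nonidentity permutations $\sigma,\pi$ of $[m]$.

By a \emph{norm} we mean a choice of a norm $\|\cdot\|$ on $\mathbb R^n$ for each $n$. It is \emph{symmetric} if it is invariant under permuting coordinates. It is \emph{strictly monotone} if $\|x\|<\|y\|$ whenever $0\le x\le y$ coordinatewise and $x\ne y$. The norms $\ell_r$, $1\le r<\infty$, have both properties.

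\begin{definition}
Given a distance $d$ and a norm, the \emph{score} of a candidate $c$ is the minimum of
$\|(d(o_1,o'_1),\dots,d(o_n,o'_n))\|$
over all profiles $(o'_1,\dots,o'_n)$ with Condorcet winner $c$. The \emph{winner problem} asks whether a given candidate has the smallest score in a given election.
\end{definition}

The \emph{discrete distance} equals $1$ on all pairs of distinct orders. With the $\ell_1$ norm it gives the voter replacement rule, whose score we denote by $\srep(c)$. The swap distance with the $\ell_1$ norm gives Dodgson's rule.

The next property says that a candidate can overtake an opponent at the least possible cost by climbing at least halfway, without falling behind anyone.

\begin{definition}\label{def:climb}
A distance has the \emph{climbing property} if the following holds whenever a vote $o$ has $a$ in position $i$ and $c$ in position $j>i$. Among the orders that rank $c$ above $a$, some order nearest to $o$ also ranks $c$ above every other candidate whose position in $o$ is greater than $(i+j)/2$.
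\end{definition}

\section{Main Results}\label{sec:main}

We start by checking that the classical distances between orders \citep[see][]{dia88} satisfy Definition~\ref{def:climb}. All of them are neutral.

\begin{proposition}\label{prop:examples}
The following distances have the climbing property:
\begin{enumerate}
\item the discrete distance, the number of positions at which two orders differ, the Cayley distance (fewest exchanges of two candidates), and the Ulam distance (fewest moves of a single candidate);
\item the swap distance, also when swaps have positive weights depending on their position;
\item the $\ell_\alpha$ norm of the vector of the candidates' displacements, for $1\le\alpha\le\infty$. This includes Spearman's footrule and Spearman's rho.
\end{enumerate}
\end{proposition}

\begin{proof}
For the first three distances in item 1, exchanging $a$ and $c$ attains the least positive value. For the Ulam distance, so does moving $c$ directly above $a$.

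If $c$ overtakes $a$, the set of the top $l$ candidates changes for each $l$ with $i\le l<j$. So each of the corresponding swaps $(l,l+1)$ is needed. Moving $c$ directly above $a$ uses each of them once, which proves item 2.

Put $g=j-i$. The same observation shows that the displacements sum to at least $2g$. Those of $a$ and $c$ sum to at least $g+1$. For $\alpha<\infty$, the function $\psi(t)=t^\alpha-t$ is nonnegative, nondecreasing and convex on the nonnegative integers. Hence the $\alpha$-th powers of the displacements sum to at least
\[
2g+\psi(\lfloor (g+1)/2\rfloor)+\psi(\lceil (g+1)/2\rceil).
\]
Now raise $c$ by $\lceil (g+1)/2\rceil$ positions, put $a$ directly below $c$, and keep the relative order of the others. The $g-1$ candidates that were between $a$ and $c$ move by one position each, so the bound is attained. This order also minimizes the largest displacement, and it has the required form.
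\end{proof}

Our reductions have a common outline. Two contenders $p$ and $q$ each face a covering problem, and no other candidate is close to winning. The candidate set consists of $p$, $q$, disjoint sets $Y_p$ and $Y_q$ of their respective \emph{rivals}, and \emph{dummies}. For $c\in\{p,q\}$, the \emph{$c$-type} of a vote is the set of members of $Y_c$ that it ranks above $c$. Each $Y_c$ is partitioned into nonempty parts $Y'_c$ and $Y''_c$. A subset of $Y_c$ is \emph{light} if it is contained in $Y''_c$ or has at most one element of $Y''_c$.

A \emph{$D$-frame} is a sequence $I_1,\{j_1\},I_2,\{j_2\},I_3$ of sets of positions not exceeding $m/4$, such that $|I_t|=|Y_p|+|Y_q|$ for each $t$, and the minimum of each set exceeds the maximum of the preceding one by at least $D$. A \emph{filler} is a vote built as follows. Choose light sets $S_p\subseteq Y_p$ and $S_q\subseteq Y_q$ and an ordering $(c_1,c_2)$ of $p$ and $q$. For $t=1,2$, put $S_{c_t}$ in $I_t$ and $c_t$ at $j_t$. Put the remaining rivals in $I_3$ and dummies everywhere else. The $c$-type of this vote is $S_c$. Finally, $x$ is \emph{far below} $y$ in a vote if the position of $x$ exceeds that of $y$ by at least $D$ and is at most $m-D$.

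Fillers let us prescribe margins, in the spirit of the construction of \citet{mcg53}.

\begin{proposition}\label{prop:fill}
Suppose we are given a $D$-frame, a list of \emph{core} votes, an integer \emph{demand} $\delta_y$ for each rival $y$, and positive integers $k$ and $B$, with all numbers in unary. In polynomial time we can add fillers so that the resulting election, with $n$ votes, satisfies the following for both $c\in\{p,q\}$:
\begin{enumerate}
\item $\marg(y,c)=2\delta_y-1$ for all $y\in Y_c$, and $\marg(p,q)=2k-1$;
\item each $x\notin Y_c\cup\{p,q\}$ is far below $c$ in more than $n/2+B$ votes.
\end{enumerate}
\end{proposition}

\begin{proof}
For each $c$ we first list the $c$-types of the new votes, using three kinds of batches of light sets.
\begin{itemize}
\item The sets $Y'_c\cup\{y\}$, $y\in Y''_c$, together with $|Y''_c|-1$ copies of $Y''_c$, raise the margin of every member of $Y_c$ over $c$ by $1$.
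\item The two sets $Y'_c\setminus\{y\}$ and $Y''_c\setminus\{y\}$ lower the margin of $y$ by $2$ and preserve the others.
\item The two sets $Y'_c$ and $Y''_c$ preserve all these margins.
\end{itemize}
All margins have the parity of the number of votes. Use the first batch until the margins are odd and at least their targets, and then the second until they equal their targets. The lists for $p$ and $q$ now have lengths of equal parity. With the third batch, bring them to a common length that exceeds the number of core votes by at least $2k$. Pair their entries to form fillers. The total number of votes is odd and the ordering of $p$ and $q$ in each filler is free, so we can obtain $\marg(p,q)=2k-1$.

Let $M$ be the number of dummies. Consider the group of $4M$ fillers obtained by combining both orderings of $p$ and $q$, both choices $(S_p,S_q)\in\{(Y'_p,Y'_q),(Y''_p,Y''_q)\}$, and all $M$ cyclic shifts of the dummies. This group preserves the margins in item 1. A rival of one contender is far below the other contender in three quarters of its votes. The positions in $(m/4,m-D]$ hold dummies that are far below both contenders. The existence of the frame implies $m>16D$, so there are more than $m/2>M/2$ such positions. Hence each dummy occupies them in a strict majority of the group. If there were $n_0$ votes before, adding $n_0+2B+1$ copies of the group gives item 2.
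\end{proof}

Put $Z_p=Y_p$, $Z_q=Y_q\cup\{p\}$ and $\delta_p=k$. Three facts about changing the votes of such an election follow at once.
\begin{itemize}
\item[(F1)] If $c\in\{p,q\}$ becomes the Condorcet winner, its net gain over each $y\in Z_c$ is at least $\delta_y$.
\item[(F2)] The converse holds if at most $B$ votes are changed and, in the case $c=p$, candidate $q$ overtakes $p$ in none of them.
\item[(F3)] To become the Condorcet winner, a candidate $x\notin\{p,q\}$ must overtake a contender from far below in more than $B$ votes.
\end{itemize}

We next describe the covering problem. There is an obstacle to the usual approach of combining many hard instances. Every opponent whom $c$ fails to beat is above $c$ in at least half of the votes, so $O(\log m)$ replacements reduce all of $c$'s deficits simultaneously. Thus the costs of separate instances need not add up. To separate polynomially many scores, we encode each Boolean choice by a long block of votes and use a Hadamard matrix to penalize partly used blocks. Hadamard matrices were used for a related amplification, in discrepancy minimization, by \citet{cnn11}.

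Let $G$ be a graph with $N\ge1$ vertices and vertex cover number $\vc(G)$, and let $w\ge1$ be a power of two. Set $T=wN$ and $\Delta=7NT$. Let $L$ be the least power of two with $L\ge20N\Delta^2$, and set $k=NL$. Let $A$ be Sylvester's Hadamard matrix of order $L$. Its entries are $\pm1$, its rows are orthogonal, and its first row consists of ones.

We define sets $S(v,e,l)$, called \emph{columns}, for all vertices $v$, all $e\in\{0,1\}$ and all $l\in[L]$. Their ground set $Y$ is described in the table.
\begin{center}
\begin{tabular}{llc}
element & columns that contain it & demand\\ \hline
$a$, $b_1$, $b_2$ & all & $k$\\
$z$ & all except those with $e=1$ and $l\le w$ & $k$\\
$h_g$, for $g\in[L/w]$ & those with $e=1$ and $l\le w$, and & $T$\\
 & those with $e=0$ and $(g-1)w<l\le gw$ & \\
$y_{uv}$, for each edge $uv$ & all $S(u,1,l)$ and $S(v,1,l)$ & $L$\\
$f(v,t,\epsilon_0,\epsilon_1)$ & all $S(v,e,l)$ with $A_{tl}=\epsilon_e$ & $L/2$
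\end{tabular}
\end{center}
In the last row, $v$ is a vertex, $2\le t\le L$, and $\epsilon_0,\epsilon_1\in\{-1,1\}$. Light sets are defined by $Y'=\{a,z\}$ and $Y''=Y\setminus Y'$. A \emph{cover} is a multiset of columns and light sets in which each element of $Y$ occurs at least as often as its demand.

\begin{proposition}\label{prop:cover}
There is a cover consisting of $k$ distinct columns and $w\cdot\vc(G)$ copies of $\{z\}$. Every cover has more than $k+w(\vc(G)-\frac12)$ members.
\end{proposition}

\begin{proof}
Fix a minimum vertex cover. Take all columns $S(v,1,l)$ for $v$ in it and all columns $S(v,0,l)$ for $v$ outside it. These meet every demand except that of $z$, which they miss by $w\cdot\vc(G)$. This proves the first claim.

Let $X$ be any cover. We may assume that $|X|\le k+T$. Then each of $a,b_1,b_2$ is absent from at most $T$ members of $X$. No light set contains all three, so $X$ has at most $3T$ light members.

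Let $x_{v,e}(l)$ be the multiplicity of $S(v,e,l)$ in $X$, and put
\[
n_{v,e}=\sum_l x_{v,e}(l),\qquad n_v=n_{v,0}+n_{v,1},\qquad \hat x_{v,e}(t)=\sum_l A_{tl}\,x_{v,e}(l).
\]
The element $f(v,t,\epsilon_0,\epsilon_1)$ lies in $\frac12(n_v+\epsilon_0\hat x_{v,0}(t)+\epsilon_1\hat x_{v,1}(t))$ columns of $X$, and this number is at least $L/2-3T$. Choosing the least favorable signs gives
\[
|\hat x_{v,0}(t)|+|\hat x_{v,1}(t)|\le n_v-L+6T\qquad(2\le t\le L).
\]
The right-hand sides are therefore nonnegative, and their sum over $v$ is at most $T+6NT\le\Delta$. Hence $|n_v-L|\le\Delta$, and $|\hat x_{v,e}(t)|\le\Delta$ for $t\ge2$. By orthogonality,
\[
\sum_l\Bigl(x_{v,e}(l)-\frac{n_{v,e}}L\Bigr)^2=\frac1L\sum_{t\ge2}\hat x_{v,e}(t)^2\le\Delta^2 .
\]
Let $\mu_{v,e}\ge0$ be an integer nearest to $n_{v,e}/L$. Every integer $x$ satisfies $|x-\mu_{v,e}|\le(x-\mu_{v,e})^2\le4(x-n_{v,e}/L)^2$. Summing over $l$, we obtain
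\[
|n_{v,e}-\mu_{v,e}L|\le4\Delta^2 .
\]
Since $8\Delta^2+\Delta<L$, it follows that $\mu_{v,0}+\mu_{v,1}=1$. The vertices with $\mu_{v,1}=1$ form a vertex cover, because for an uncovered edge $uv$ the element $y_{uv}$ would occur at most $8\Delta^2+3T<L$ times. Consequently,
\[
\sum_v n_{v,0}\le L(N-\vc(G))+4N\Delta^2 .
\]

A member of $X$ that contains $z$ and some $h_g$ is either light or a column with $e=0$. In both cases it contains only one $h_g$. As $4N\Delta^2+3T<L/2$, there are fewer than $L(N-\vc(G)+\frac12)$ such members. So for some $g\in[L/w]$, fewer than $w(N-\vc(G)+\frac12)$ members contain both $z$ and $h_g$. Adding the demands of these two elements gives
\[
k+wN<|X|+w\bigl(N-\vc(G)+\tfrac12\bigr),
\]
which is the second claim.
\end{proof}

To turn covers into elections without knowing the distance, we supply each column in every suitable pair of positions. The cheapest pair is then available, whichever it is.

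\begin{proposition}\label{prop:reduction}
Let $G_p$ and $G_q$ be graphs with $N$ vertices each, and let $w$, $T$ and $k$ be as above. In time polynomial in $N$ and $w$ one can construct an election with $O(k)$ candidates that has the following properties.
\begin{enumerate}
\item If $w=1$, then for every neutral distance with the climbing property and every symmetric, strictly monotone norm there is a strictly increasing function $F$ such that each $c\in\{p,q\}$ has score $F(\vc(G_c))$, and all other scores exceed $F(N)$.
\item For $c\in\{p,q\}$ we have $k+w(\vc(G_c)-\frac12)<\srep(c)\le k+w\cdot\vc(G_c)$. All other replacement scores exceed $k+2T$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $Y_p$ and $Y_q$ be disjoint ground sets of the covering problems for $G_p$ and $G_q$, with their demands and partitions. Set $R=|Y_p|+|Y_q|=O(k)$, $D=2R$ and $m=44R$. The sets $[1,R]$, $\{3R\}$, $[5R,6R-1]$, $\{8R\}$, $[10R,11R-1]$ form a $D$-frame.

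For each contender $c$ we create the following core votes. Here $\bar c$ is the other contender, $a$ and $z$ are the elements of $Y_c$ with these names, and dummies take all unassigned positions.
\begin{itemize}
\item For each column $S\subseteq Y_c$ and all positions $i,j$ with $i+D\le j\le m-D$, there is one \emph{long} vote. It has $a$ at $i$ and $c$ at $j$. The candidates in $(S\setminus\{a\})\cup\{\bar c\}$ are immediately above $c$. All remaining rivals of both contenders are immediately below $c$.
\item For all positions $i<j\le m-D$, there are $T$ \emph{short} votes. They have $z$ at $i$, $c$ at $j$ and $\bar c$ at $j+1$, followed immediately by all remaining rivals.
\end{itemize}
The $c$-type of these votes is $S$ or $\{z\}$, respectively, and their $\bar c$-type is empty. Complete the election by Proposition~\ref{prop:fill} with $B=k+2T$.

Fix a distance and a norm as in item 1. For $i<j$, let $\kappa(i,j)$ be the least length of a permutation $\sigma$ with $\sigma(j)<\sigma(i)$. Put
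\[
\tau=\min\{\kappa(i,j): i+D\le j\le m-D\},\qquad
\eta=\min\{\kappa(i,j): i<j\le m-D\}.
\]
Then $0<\eta\le\tau$. Let $F(t)$ be the norm of a vector in $\mathbb R^n$ with $k$ entries $\tau$, another $t$ entries $\eta$, and zeros elsewhere. This function is strictly increasing.

For an upper bound on the score of $c$, take the cover from the first claim of Proposition~\ref{prop:cover}. Represent its columns by long votes at a pair of positions attaining $\tau$, and its copies of $\{z\}$ by short votes at a pair attaining $\eta$. In these votes let $c$ overtake $a$ or $z$, respectively, as in Definition~\ref{def:climb}. Nobody overtakes $c$. In a long vote we have $|S|<R\le(j-i)/2$, so $c$ overtakes all of $S$ as well as $\bar c$. At most $k+T\le B$ votes are changed. By (F2), the score of $c$ is at most $F(w\cdot\vc(G_c))$.

Conversely, suppose that some changes make $c$ the Condorcet winner. Let $X$ be the set of votes in which $c$ overtakes a member of $Y_c$. By (F1), their $c$-types form a cover, so $|X|>k+w(\vc(G_c)-\frac12)$. In each of these votes $c$ starts at a position at most $m-D$, so each moves by distance at least $\eta$. In at least $k$ of them $c$ overtakes $a$. Since $c$ is far below $a$ in every vote where it is below $a$, these votes move by at least $\tau$. By symmetry and monotonicity of the norm, the changes cost at least $F(|X|-k)$.

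By (F3), any other candidate needs more than $k+2T$ changes of length at least $\tau\ge\eta$, so its score exceeds $F(2T)$. For $w=1$, integrality gives $|X|-k\ge\vc(G_c)$, and item 1 follows. For voter replacement $F(t)=k+t$, and item 2 follows.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:main}
For every neutral distance $d$ with the climbing property and every symmetric, strictly monotone norm, the winner problem is $\thetatwo$-hard. A single polynomial-time many-one reduction works for all of them.

If, moreover, the norm is $\ell_r$ and the values of $d^r$ are polynomially bounded integers computable in polynomial time, then the problem is $\thetatwo$-complete. In particular, the winner problem for the voter replacement rule is $\thetatwo$-complete.
\end{theorem}

\begin{proof}
Deciding whether two given graphs satisfy $\vc(G_p)\le\vc(G_q)$ is $\thetatwo$-complete \citep{hsv05}. By adding isolated vertices, we may assume that the graphs have the same positive number of vertices. In the election of Proposition~\ref{prop:reduction} with $w=1$, candidate $p$ wins exactly when this inequality holds.

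Membership follows by the standard argument \citep[cf.][]{efs15}. The $r$-th powers of the scores are polynomially bounded integers. Whether one of them is at most a given number is an $\np$ question, and all these questions can be asked in parallel.
\end{proof}

Strict monotonicity cannot be weakened to monotonicity. The discrete distance with the $\ell_\infty$ norm elects the Condorcet winner if there is one, and everybody otherwise.

Larger values of $w$ show that even an approximate replacement winner is hard to find. The accompanying algorithm uses randomized rounding \citep{rt87}. An additive guarantee of the same order, up to logarithmic factors, was obtained for bribery under scoring rules by \citet{khh18}.

\begin{theorem}\label{thm:approx}
Let $s$ denote the smallest replacement score in an election.
\begin{enumerate}
\item Fix $0<\varepsilon<1/2$. It is $\thetatwo$-hard to decide whether $p$ is a replacement winner, even under the promise that $m=O(s)$ and that only one candidate has score at most $s+s^{1/2-\varepsilon}$.
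\item A randomized polynomial-time algorithm finds, with probability at least $1/2$, a candidate whose score is at most $s+O(\sqrt{s\log m}+\log m)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given graphs $G$ and $G'$, let $G_p$ consist of two disjoint copies of $G$, and let $G_q$ consist of two disjoint copies of $G'$ and a separate edge. Pad both to $N$ vertices. Their vertex cover numbers are different, and that of $G_p$ is the smaller exactly when $\vc(G)\le\vc(G')$. In the election of Proposition~\ref{prop:reduction}, the winner leads every other candidate by more than $w/2$. Also, $s=\Theta(k)=O(N^6w^2)$. Hence $m=O(s)$ and $s^{1/2-\varepsilon}=O(N^3w^{1-2\varepsilon})$. The last quantity is at most $w/2$ for a suitable power of two $w=O(N^{3/(2\varepsilon)})$. This proves item 1.

For item 2, we process each candidate $c$ separately. For $y\ne c$, let $\delta_y$ be $\lfloor n/2\rfloor+1$ minus the number of votes that rank $c$ above $y$. Then $\srep(c)$ is the least size of a set of votes that contains, for each $y$, at least $\delta_y$ votes ranking $y$ above $c$. Solve the linear relaxation with variables in $[0,1]$. Select each vote independently with the probability so obtained, and move $c$ to the top of the selected votes.

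Let $e_y$ be the part of the demand $\delta_y$ that is still unmet, and put $\Phi=\sum_{y:\,e_y>0}2^{e_y}$. If $e_y>0$, at least half of the current votes rank $y$ above $c$. So moving $c$ to the top of a uniformly random vote leaves an expected value of at most $3\Phi/4$. Repeatedly change the vote that lowers $\Phi$ the most, until $\Phi=0$ and $c$ is the Condorcet winner. Output the candidate for whom the fewest votes were changed in total. This total is an upper bound on that candidate's score.

If $c$ is a true winner, the optimum of the relaxation and all the $\delta_y$ are at most $s$. By the Chernoff and union bounds, there is $\Lambda=O(\sqrt{s\log m}+\log m)$ such that, with probability at least $1/2$, at most $s+\Lambda$ votes are selected and all $e_y\le\Lambda$. Then initially $\Phi\le m2^\Lambda$, and the second phase changes $O(\Lambda+\log m)$ votes.
\end{proof}

We now drop the climbing property. The cheapest ways to overtake one opponent may then let many others overtake $c$, as happens when reversing a whole vote is very cheap. We let the reduction depend on the distance, and build it around a permutation that yields the largest net gain per unit of cost. As in the proof of \citet{btt89} for Dodgson's rule, exact covers will correspond to changes in which nothing is wasted.

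\begin{theorem}\label{thm:general}
Let $d$ be any neutral distance of polynomial spread, and let $1\le r<\infty$. The winner problem for $d$ and $\ell_r$ is $\np$-hard under many-one reductions that run in polynomial time with polynomial advice. Hence it has no polynomial-time algorithm unless $\np\subseteq\ppoly$.
\end{theorem}

\begin{proof}
We reduce from \textsc{Exact Cover by 3-Sets} with a ground set $U$ of size $3k$. Let $\Gamma$ be the exponent in the definition of polynomial spread, and set
\[
Q=6k,\qquad \rho=Q+3,\qquad u=\lceil(4\Gamma+1)r\rceil+2,\qquad m=\rho^{2u+2}.
\]

\emph{Step 1: pairs of positions that are costly to reverse.}
Call a position \emph{inner} if it is at most $m-Q$. For $1\le t\le\rho^{2u}$, let $\phi(t)$ be the least length of a permutation that takes some inner position to an inner position at least $t$ away. The $u$ ratios $\phi(\rho^{t+1})/\phi(\rho^t)$, $u\le t<2u$, have product at most $m^\Gamma\le\rho^{4\Gamma u}$. So there is an integer $D$ with $\rho^u\le D\le m/\rho^3$ and $\phi(\rho D)\le\rho^{4\Gamma}\phi(D)$. Put $\theta=\phi(D)/2$.

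An inner position is \emph{safe} if every permutation of length less than $\theta$ takes it to an inner position. Suppose two such permutations take two inner positions to the same target. Composing one with the inverse of the other gives a permutation of length less than $\phi(D)$, so the two positions differ by less than $D$. There are $Q$ positions that are not inner, so at most $QD$ inner positions are unsafe.

Call $(i,j)$ \emph{stiff} if $i$ is safe, $j$ is inner and $j-i\ge2D$. Every permutation $\pi$ that reverses a stiff pair has $|\pi|\ge\theta$. Otherwise $\pi(i)$ would be inner, and so would $\pi(j)<\pi(i)$. Both positions would then move by less than $D$, giving the contradiction $\pi(i)<i+D\le j-D<\pi(j)$.

\emph{Step 2: a most efficient permutation.}
A \emph{template} $(j,I,J,\pi)$ consists of an inner position $j$, a set $I$ of at most $D$ positions $i$ with $(i,j)$ stiff, a set $J$ of $Q$ positions greater than $j$, and a nonidentity permutation $\pi$. Its \emph{gain} is
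\[
|\{i\in I:\pi(i)>\pi(j)\}|-|\{i\in J:\pi(i)<\pi(j)\}|,
\]
and the positions counted by the second term are \emph{lost}. Its \emph{efficiency} is its gain divided by $|\pi|^r$.

Fix a template $(j,I,J,\sigma)$ of maximum efficiency $\lambda$. Break ties first by making $|I|$ smallest, and then by making the number of lost positions smallest. Let $\gamma$ be its gain and $J^-$ its set of lost positions. Deleting from a template a position of $I$ that is not overtaken leaves the gain unchanged. Therefore:
\begin{itemize}
\item[($*$)] Every template $(j',I',J',\pi)$ with $|I'|<|I|$ has efficiency less than $\lambda$. In every template $(j,I,J,\pi)$ of efficiency $\lambda$, position $j$ overtakes all of $I$.
\end{itemize}

We claim that $I$ is large. Take a permutation attaining $\phi(\rho D)$. After inverting it if necessary, it raises some inner position by at least $\rho D$. That position overtakes at least $\rho D$ others, and at least $\rho D-QD-2D=D$ of these form stiff pairs with it. Hence
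\[
\lambda\ge\frac{D-Q}{(2\rho^{4\Gamma}\theta)^r}\ge\frac{2Q}{\theta^r},
\]
where we used $D\ge\rho^u\ge3Q(2\rho^{4\Gamma})^r$. Since $\gamma>0$, the permutation $\sigma$ reverses a stiff pair, so $|\sigma|\ge\theta$. Thus
\[
D\ge|I|\ge\gamma=\lambda|\sigma|^r\ge2Q .
\]

\emph{Step 3: the election.}
Define $\omega_i=1$ for $i\in I$, $\omega_i=-1$ for $i\in J^-$, and $\omega_i=0$ for $i\in J\setminus J^-$. Choose $I_0\subseteq I$ of size $3$ and $i_0\in I$. Since $|J|=6k$, we can choose a set $J_0$ of $3k-3$ positions that lies either in $J\setminus J^-$ or in $J^-$. Put $\beta=0$ in the first case and $\beta=1$ in the second.

The rivals of $p$ are the elements of $U$, each with demand $1-\beta(k-1)$, and candidates $y_i$ with demand $k\omega_i$, for $i\in(I\setminus I_0)\cup(J\setminus J_0)$. The rivals of $q$ are candidates $y'_i$ with demand $k\omega_i$, for $i\in(I\cup J)\setminus\{i_0\}$. Recall that $Z_q$ also contains $p$, with demand $k$. Each of $Z_p$ and $Z_q$ thus has $|I|+Q\le3D/2$ members, whose demands sum to $k\gamma$.

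The core votes are as follows, with dummies in all unassigned positions. Note that the $2D-1$ positions immediately above $j$ are disjoint from $I$.
\begin{itemize}
\item For each given triple $S\subseteq U$ there is one \emph{$p$-vote}. It has $p$ at $j$, the set $S$ in $I_0$, the set $U\setminus S$ in $J_0$, and each $y_i$ at $i$. It has $q$ at $j-2D+1$, followed immediately by $Y_q$.
\item There are $k$ identical \emph{$q$-votes}. They have $q$ at $j$, $p$ at $i_0$, each $y'_i$ at $i$, and $Y_p$ immediately above $q$.
\end{itemize}
Split each $Y_c$ into two parts as evenly as possible. Choosing positions greedily from the top gives a $2D$-frame that consists of safe positions and lies within the first $(Q+18)D\le m/4$ positions. Complete the election by Proposition~\ref{prop:fill}, using this frame and $B=km^{\Gamma\lceil r\rceil}$. The number $D$, the template and the frame depend only on $k$, and we take them as the advice. Given the advice, the construction takes polynomial time.

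\emph{Step 4: the scores.}
Define the \emph{cost} of a set of changes as the sum of the $r$-th powers of their lengths. Fix $c\in\{p,q\}$ and apply a nonidentity permutation $\pi$ to one vote. We claim that the net gain of $c$, summed over $Z_c$, is at most $\lambda|\pi|^r$, and that it is strictly smaller unless the vote is a $c$-vote.

In a $c$-vote, $Z_c$ occupies exactly $I\cup J$, so the sum is the gain of the template $(j,I,J,\pi)$. In a core vote of the other contender, no member of $Z_c$ is above $c$, so the sum is at most $0$. In a filler, the members of $Z_c$ above $c$ form a light set, possibly together with $p$. Their number is at most
\[
\lceil(|I|+Q)/2\rceil+2<|I|,
\]
because $|I|\ge Q+6$. Their positions form stiff pairs with that of $c$, and more than $Q$ members of $Z_c$ are below $c$. Disregarding all but $Q$ of the latter can only increase the sum, and turns it into the gain of a template. Now ($*$) proves the claim.

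By (F1) and the claim, making $c$ the Condorcet winner costs at least $k\gamma/\lambda=k|\sigma|^r$. By (F2), candidate $q$ attains this bound when $\sigma$ is applied to all $q$-votes. By (F3), any candidate other than $p$ and $q$ needs cost greater than $B|\sigma|^r/m^{\Gamma r}\ge k|\sigma|^r$. So $p$ wins if and only if it can be made the Condorcet winner at cost $k|\sigma|^r$.

If there is an exact cover, apply $\sigma$ to its $k$ $p$-votes. This meets every demand in $Z_p$. Candidate $q$ starts above $p$ in these votes and so cannot overtake it. By (F2), $p$ wins.

Conversely, suppose that $p$ becomes the Condorcet winner at cost $k|\sigma|^r$. Then all the inequalities behind the lower bound are equalities. Only $p$-votes are changed, each change gives a template $(j,I,J,\pi)$ of efficiency $\lambda$, and every demand is met exactly. By ($*$), $p$ overtakes all of $I$ in each changed vote. The demand of any $y_i$ with $i\in I\setminus I_0$ then shows that exactly $k$ votes are changed.

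If $\beta=0$, each element of $U$ has demand $1$, and so belongs to one of the $k$ corresponding triples. If $\beta=1$, every $i\in J\setminus J^-$ holds a candidate $y_i$ of demand $0$, so none of these positions is lost in any changed vote. By the last tie-breaking rule in Step 2, all of $J^-$ is then lost in every changed vote, and $J^-$ contains $J_0$. The net gain of $p$ over an element outside all $k$ triples would be $-k$, which is less than its demand $2-k$. In both cases the $k$ triples cover $U$.
\end{proof}

\section{Conclusions and Future Research}\label{sec:concl}

The winner problem for voter replacement has the same complexity as those for Dodgson's and Young's rules. The lower bound uses only neutrality and the climbing property of the distance, and symmetry and strict monotonicity of the norm.

\citet{efs10} also asked whether Maximin has a votewise rationalization. Theorem~\ref{thm:general} gives a conditional and partial answer. Unless $\np\subseteq\ppoly$, no polynomial-time rule, and in particular neither Maximin nor Copeland, arises from the Condorcet consensus, a neutral distance of polynomial spread and an $\ell_r$ norm with $r<\infty$.

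We do not know whether the conclusion of Theorem~\ref{thm:general} can be raised to $\thetatwo$-hardness, or whether its assumptions of neutrality and polynomial spread can be removed. It would also be interesting to find the exact lower-order factors in Theorem~\ref{thm:approx}.

\appendix

\section{Computational Complexity Background}

A decision problem is in $\thetatwo$ if a polynomial-time algorithm can solve it with a single batch of queries to an $\np$ oracle. This class contains both $\np$ and $\mathrm{coNP}$. All statements of $\thetatwo$-hardness above refer to polynomial-time many-one reductions, with elections given as explicit lists of votes.

An algorithm uses \emph{polynomial advice} if it also receives a string of polynomial length that depends only on the length of the input. The string need not be computable, which is why Theorem~\ref{thm:general} requires no computability assumption on $d$. The class $\ppoly$ consists of the problems solvable in polynomial time with such advice. If $\np\subseteq\ppoly$, the polynomial hierarchy collapses to its second level \citep{kl80}.

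In \textsc{Exact Cover by 3-Sets} we are given a set $U$ of size $3k$ and a family of its three-element subsets, and we ask whether $k$ members of the family cover $U$. This problem is $\np$-complete \citep{gj79}.

\end{document}
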